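# The local power envelope of rank tests of fit for extreme-value and other copulas

Claude

*Autonomous unpublished manuscript*

**Abstract.** Extreme-value copulas with similar Pickands dependence functions are hard to tell apart from ranks. This paper determines the largest limiting power of a rank test against a sequence of local alternatives, which need not approach the null hypothesis from a fixed direction. The null copula may have any dimension. It must have a smooth positive density and satisfy a bound on its Fisher information, as do the bivariate Gumbel–Hougaard, Galambos, Hüsler–Reiss and Student extreme-value copulas. The alternatives need not be smooth. Their densities lie at Hellinger distance $O(n^{-1/2})$ and satisfy Lindeberg and non-concentration conditions. Along subsequences, the likelihood ratio of the ranks converges in law to the product of a log-normal variable and an independent partition function of polymer type. Departures that oscillate at frequencies of order $\sqrt n$ make the limit experiment non-Gaussian. Necessary and sufficient conditions follow for ranks to be fully efficient, and for them to be useless.

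## 1. Introduction

Consider a random vector with $d\ge2$ continuous margins. By the theorem of Sklar [20], its dependence structure is described by a unique copula $C$. When the margins are unknown, a model for $C$ is usually checked with the componentwise ranks of a random sample, whose distribution involves $C$ alone.

An important class of models consists of the bivariate extreme-value copulas. By a result of Pickands [18], they take the form
$$
C(u_1,u_2)=\exp\Big[\log(u_1u_2)\,A\Big\{\frac{\log u_2}{\log(u_1u_2)}\Big\}\Big] \tag{1}
$$
for a convex function $A$ with $\max(t,1-t)\le A(t)\le1$. Genest, Kojadinovic, Nešlehová and Yan [9] tested parametric models for $A$ with a Cramér–von Mises statistic $S_n$, built on estimators of Genest and Segers [10]. They found the usual symmetric families very hard to separate. In one experiment, a Galambos model for Gumbel–Hougaard data was rejected in only 22.6% of samples of size 10 000. To know how much of such a difficulty is due to the statistic, one needs the power of the best rank test. This is governed by the likelihood ratio of the ranks, an integral of dimension $nd$.

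Existing limit theorems for rank likelihoods mostly concern alternatives that approach the null hypothesis from a fixed direction. The classical cases are treated by Hájek and Šidák [12], and transformation models by Bickel and Ritov [5]. Hoff, Niu and Wellner [14] established local asymptotic normality for Gaussian copulas, for which Segers, van den Akker and Werker [19] then built efficient rank-based estimators. General principles behind such results are given by Le Cam and Yang [15] and by Hallin and Werker [13]. Can, Einmahl and Laeven [6] study optimal tests of fit for copulas with parametric margins. In these works the limit experiment is Gaussian.

In a goodness-of-fit problem, however, the direction of the departure is unrestricted. Behnen and Neuhaus [2] allowed it to vary with $n$, for a given linear rank statistic. Gayraud and Tribouley [8] obtained minimax rates for copula densities, using resolutions below $\sqrt n$. In a univariate two-sample problem, Diakonikolas, Kane and Nikishkin [7] showed that fine-scale departures limit what tests based on order can achieve. These results do not give the limiting power of the best rank test.

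That power is found here. Under conditions (A)–(D) below, and along a subsequence, a local departure splits into three parts:

- Its weak limit contributes a Gaussian term, with the variance predicted by semiparametric theory.
- Oscillations at frequencies $O(\sqrt n)$ contribute an independent factor. This factor is log-normal only if their frequencies are $o(\sqrt n)$.
- Faster oscillations contribute nothing, although they are detectable when the margins are known.

Section 2 introduces the assumptions, and Section 3 states the limit theorem. The power envelope is derived in Section 4 and specialized to extreme-value copulas in Section 5. Section 6 relates the limit to directed polymers. Proofs are given in the appendices.

## 2. Framework

Functions on $(0,1)^d$ are extended by zero to $\mathbb R^d$. The symbols $\|\cdot\|_2$ and $(\cdot,\cdot)$ refer to Lebesgue measure. The symbols $\|\cdot\|_c$ and $\langle\cdot,\cdot\rangle$ refer to $c(u)\,du$, where $c$ is the null copula density. Rank tests may be randomized.

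### 2.1. The null copula

The following conditions are imposed on $c$:

**(A)** $c$ is positive and infinitely differentiable on $(0,1)^d$;

**(B)** there is a constant $K$ such that, for all $j$ and all $u_j\in(0,1)$,
$$
\int\frac{(\partial_jc)^2}{c}\,du_{-j}\le\frac{K}{u_j^2(1-u_j)^2}.
$$

Here $du_{-j}$ denotes integration over all coordinates but the $j$th.

Let $\mathcal B$ be the space of maps $b(u)=(b_1(u_1),\dots,b_d(u_d))$ whose components are continuous on $[0,1]$ and vanish at both ends, with the supremum norm. Let $\mathcal B_0$ consist of those whose components lie in $C_c^\infty(0,1)$.

For $a\in\mathcal B_0$ and large $n$, the map $T_a(u)=u+a(u)/\sqrt n$ changes the margins and preserves the ranks. Its score is
$$
s_a=-\operatorname{div}(ac)/c .
$$
Let $\mathcal H$ be the space of centered functions in $L^2(c)$. Let $\mathcal T\subset\mathcal H$ be the closure of $\{s_a:a\in\mathcal B_0\}$, which is the usual tangent space for the margins [4]. Write $\Pi$ for the orthogonal projection onto $\mathcal T$, and $f^\perp=f-\Pi f$.

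Let $\mathbb W$ be the centered Gaussian process on $\mathcal H$ with covariance $\langle\cdot,\cdot\rangle$, extended to $L^2(c)$ by centering. For $f\in\mathcal H$, put $\mathcal E(f)=\exp\{\mathbb W(f)-\|f\|_c^2/2\}$. With $\iota_{j,x}(u)=\mathbf 1(u_j\le x)-x$, define
$$
\mathbb F_j(x)=\mathbb W(\iota_{j,x}),\qquad \mathbb B_j(x)=\mathbb W(\Pi\iota_{j,x}).
$$
The $\mathbb F_j$ are the Brownian bridges that arise as limits of the marginal empirical processes. The increments of $\mathbb B_j$ have no larger variance than those of $\mathbb F_j$, so $\mathbb B$ is also a random element of $\mathcal B$. It represents the part of $\mathbb F$ that the ranks do not reveal.

### 2.2. Local alternatives

Let $c_n$ be copula densities, and put $r_n=2\sqrt n(\sqrt{c_n}-\sqrt c)$. Assume that:

**(C)** $\sup_n\|r_n\|_2<\infty$, and $\int r_n^2\,\mathbf 1(|r_n|>\epsilon\sqrt n)\to0$ for every $\epsilon>0$;

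**(D)** $\displaystyle\lim_{\delta\downarrow0}\limsup_{n\to\infty}\max_j\sup_x\int_{|u_j-x|\le\delta}r_n^2=0$.

Both conditions hold if $(r_n^2)$ is uniformly integrable on the unit cube. Neither involves smoothness. If $r_n\to w\sqrt c$ in $L^2$, the sequence is called *regular* with score $w$. This is the classical case.

For a function $k$ with Fourier transform $\hat k(\omega)=\int k(x)e^{-\mathrm i\omega^\top x}dx$ in $C_c^\infty(\mathbb R^d)$, let $k_n(x)=n^{d/2}k(\sqrt n\,x)$. The last condition names two limits:

**(E)** $r_n\to g\sqrt c$ weakly in $L^2$, and there is a finite measure $\mu$ on $[0,1]^d\times\mathbb R^d$ such that
$$
\int\varphi\,\big|k_n*(r_n-g\sqrt c)\big|^2\to\int\varphi(u)\,|\hat k(\omega)|^2\,\mu(du,d\omega) \tag{2}
$$
for every such $k$ and every bounded continuous $\varphi$.

Under (C), every subsequence has a further subsequence along which (E) holds. This follows from weak compactness and the existence theorem for semiclassical measures of Gérard [11] and Lions and Paul [16]; see [22], Theorem 5.2. All results below are valid along subsequences.

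The measure $\mu$ records the energy of the departure near the point $u$ and the frequency $\sqrt n\,\omega$. Its total mass is denoted by $|\mu|$. Regular sequences have $\mu=0$.

## 3. Asymptotic distribution of the rank likelihood ratio

For $b\in\mathcal B$, define
$$
\Gamma(b)=\int\cos\{\omega^\top b(u)\}\,\mu(du,d\omega).
$$
This function is continuous and positive definite. Let $\mathbb V$ be a jointly measurable centered Gaussian field on $\mathcal B$, independent of $\mathbb W$, with covariance $\Gamma(b-b')$. Set
$$
Z_\mu=\int_{\mathcal B}\exp\{\mathbb V(b)-|\mu|/2\}\,\Pr(\mathbb B\in db). \tag{3}
$$
Thus $Z_\mu$ is a function of $\mathbb V$ alone, and it has mean one.

Let $L_n$ be the ratio of the probabilities of the observed ranks under $c_n$ and under $c$, for a sample of size $n$. The main result is proved in Appendix A.

**Theorem 1.** *Assume (A)–(E). Then, under $c$,*
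$$
L_n\rightsquigarrow L=\mathcal E(g^\perp)\,Z_\mu .
$$
*The convergence is joint with that of the rank likelihood ratios of any finite number of regular sequences of copula densities. A regular sequence with score $w$ has limit $\mathcal E(w^\perp)$.*

Formula (3) has a simple reading. The ranks locate an observation near $u$ only up to an error distributed as $\mathbb B(u)/\sqrt n$. This error shifts the phase of an oscillation of frequency $\sqrt n\,\omega$ by $\omega^\top\mathbb B(u)$, and the rank likelihood averages over the unknown phases.

The next result is proved in Appendix B. Constants count as log-normal variables.

**Proposition 1.** *Assume (A)–(E), and put $\sigma=\|g^\perp\|_c$.*

*(a) $L$ is log-normal if and only if $\mu\{\omega\ne0\}=0$. In that case $\log L$ has variance $\sigma^2+|\mu|$.*

*(b) $L=1$ almost surely if and only if $g=0$ and $\mu=0$, that is, if and only if*
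$$
\int_{|\omega|\le M\sqrt n}|\hat r_n(\omega)|^2\,d\omega\to0\quad\text{for every }M>0. \tag{4}
$$
*Otherwise, the distribution of $L$ has no atoms.*

## 4. The power envelope

Fix $\alpha\in(0,1)$. With $N$ standard normal and independent of $Z_\mu$, let
$$
\beta_\alpha(\sigma,\mu)=\inf_{\lambda\ge0}\Big\{\lambda\alpha+\mathrm E\big(e^{\sigma N-\sigma^2/2}Z_\mu-\lambda\big)^+\Big\}.
$$
This is the Neyman–Pearson power at level $\alpha$ for the likelihood ratio $e^{\sigma N-\sigma^2/2}Z_\mu$.

Suppose that $c=c_{\theta_0}$ belongs to a family of copula densities indexed by an open subset of $\mathbb R^p$. Suppose also that the family is differentiable in quadratic mean at $\theta_0$, with score vector $\dot l$. A sequence of tests has *local level* $\alpha$ if, for every $t\in\mathbb R^p$, the upper limit of its rejection probability under $\theta_0+t/\sqrt n$ is at most $\alpha$. Put
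$$
\sigma_*=\inf\{\|g-s_a-t^\top\dot l\|_c:\ a\in\mathcal B_0,\ t\in\mathbb R^p\}.
$$
A simple null hypothesis corresponds to $p=0$ and $\sigma_*=\sigma$.

**Proposition 2.** *Assume (A)–(E) and the differentiability condition above.*

*(a) For rank tests of local level $\alpha$, the upper limit of the power against $c_n$ is at most $\beta_\alpha(\sigma_*,\mu)$. Some sequence of rank tests of local level $\alpha$ attains this bound.*

*(b) Suppose that the null hypothesis is simple and $\|r_n\|_2^2\to I>0$. With known margins, the best limiting power is $\Phi(\sqrt I-z_\alpha)$, where $\Phi$ is the standard normal distribution function and $\Phi(z_\alpha)=1-\alpha$. Rank tests attain this value if and only if*
$$
\Pi g=0,\qquad\mu\{\omega\ne0\}=0,\qquad I=\|g\|_c^2+|\mu|.
$$
*Their best limiting power equals $\alpha$ if and only if (4) holds.*

The proof is in Appendix B. The three conditions in (b) correspond to the three ways in which ranks can lose information: confounding with the margins, uncertainty about the phase, and oscillations that are too fast.

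## 5. Application to extreme-value copulas

### 5.1. General form of the limit

For a copula of the form (1), use the coordinates
$$
x=-\log u_1,\quad y=-\log u_2,\quad z=x+y,\quad t=y/z,\quad v=\log(y/x).
$$
Regard the following as functions of $v$:
$$
m=t(1-t)A''(t),\qquad\ell_1=A(t)-tA'(t),\qquad\ell_2=A(t)+(1-t)A'(t).
$$
The function $m$ is the spectral density on the logit scale.

Let $G_n$ be measurable functions of $v$ such that
$$
\int G_nm\,dv=\int tG_nm\,dv=0,\qquad\|G_n\|_\infty=o(\sqrt n). \tag{5}
$$
Suppose that they are bounded in $L^2$ on some compact interval and uniformly bounded outside it. Define $A_n$ by
$$
A_n''=A''\,(1+G_n/\sqrt n),\qquad A_n(0)=1,\qquad A_n'(0)=A'(0).
$$
By (5), $A_n$ is a Pickands dependence function for large $n$. Along a subsequence, $G_n$ has a local weak limit $G$. One may also assume that $G_n-G$ has a semiclassical measure $\nu(dv,d\xi)$, defined locally as in (2).

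**Proposition 3.** *Suppose that $m$ is positive and infinitely differentiable, and that $\int(m')^2/m\,dv<\infty$. Then (A) and (B) hold, and the copulas associated with $A_n$ satisfy (C)–(E) along that subsequence. Moreover, with $\varpi=m/(z\ell_1\ell_2+m)$,*
$$
g=\varpi G+(1-\varpi)\Big(\frac{\dot\ell_1}{\ell_1}+\frac{\dot\ell_2}{\ell_2}\Big)-x\dot\ell_1-y\dot\ell_2,
$$
*where $\dot\ell_1=\int_v^\infty tmG$ and $\dot\ell_2=\int_{-\infty}^v(1-t)mG$, and*
$$
\Gamma(b)=\int\!\!\int_0^\infty\cos\Big[\xi\Big\{\frac{b_2(u_2)}{u_2\log u_2}-\frac{b_1(u_1)}{u_1\log u_1}\Big\}\Big]\,t(1-t)\,m\,\varpi\,e^{-zA(t)}\,dz\,\nu(dv,d\xi).
$$

The proof is in Appendix C. It is also checked there that the assumption on $m$ holds at interior parameter values for the four symmetric families studied in [9] and for their asymmetric versions.

### 5.2. An example

Let $G_n(v)=\gamma\cos(\kappa_nv)$, where $\gamma\ne0$ and $\kappa_n\to\infty$. Subtract a linear combination of $1$ and $t$ to meet (5); its coefficients tend to zero. Then $g=0$ and $I=\gamma^2\|\varpi\|_c^2/2$, however fast $\kappa_n$ grows. The best limiting power of rank tests is as follows.

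| Limit of $\kappa_n/\sqrt n$ | Limit of $\log L_n$ | Best limiting power |
|---|---|---|
| $0$ | normal, with variance $I$ | $\Phi(\sqrt I-z_\alpha)$ |
| in $(0,\infty)$ | not normal | strictly between $\alpha$ and $\Phi(\sqrt I-z_\alpha)$ |
| $\infty$ | $0$ | $\alpha$ |

Because $g=0$, Le Cam's third lemma shows that any asymptotically linear statistic has the same limit under these alternatives as under the null hypothesis. This applies to the estimators in [10]. Hence the limit law of $S_n$ is also unchanged, provided that the parameter estimator is asymptotically linear. In the first row, that failure is entirely due to the statistic. In the last row, it is shared by all rank tests.

## 6. Connection with directed polymers

Under independence, $\mathbb B_1$ is a Brownian bridge. If the departure oscillates in the first coordinate only, then (3) is the partition function of a directed polymer in a Gaussian environment.

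Let $\mathcal Z(T,x)$ solve the stochastic heat equation $\partial_T\mathcal Z=\frac12\partial_x^2\mathcal Z+\mathcal Z\dot W$, with space-time white noise $\dot W$ and $\mathcal Z(0,\cdot)=\delta_0$. The following result is proved in Appendix D.

**Proposition 4.** *For every $T>0$, there are bivariate copula densities $c_n$, converging uniformly to $1$, such that $L_n\rightsquigarrow\sqrt{2\pi T}\,\mathcal Z(T,0)$ under independence.*

These sequences arise from a diagonal argument and are not claimed to satisfy (C). The distribution of the limit was computed by Amir, Corwin and Quastel [1]. They also showed that its logarithm, suitably normalized, tends to the Tracy–Widom GUE law as $T\to\infty$. By a further diagonal argument, that law is a possible limit of normalized rank log-likelihood ratios.

## 7. Conclusion

For local alternatives satisfying (C) and (D), the information in the ranks is determined by a weak limit $g$ and a measure $\mu$. The resulting envelope is a benchmark for every rank-based test of fit. It reduces to a Gaussian power function exactly when no energy sits at frequencies of exact order $\sqrt n$.

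The test that attains the envelope depends on the alternative, and its level is controlled locally in the parameter. The results do not cover alternatives with a singular component, or departures that concentrate at a point or on the boundary of the cube.

## Appendix A: Proof of Theorem 1

The fast oscillations are first removed by a small random change of margins. An invariance argument then bounds the information in the ranks from above. Finally, a resampling argument shows that the bound is attained.

Unless otherwise stated, $U_1,\dots,U_n$ is a sample from $c$, and $\mathbb G_nf=n^{-1/2}\sum_i\{f(U_i)-\int fc\}$.

### A.1. Preliminaries

For a density $p$, write $r(p)=2\sqrt n(\sqrt p-\sqrt c)$. Subadditivity of the squared Hellinger distance gives
$$
\mathrm{TV}(p^{\otimes n},\tilde p^{\otimes n})\le\|r(p)-r(\tilde p)\|_2/2. \tag{6}
$$

Suppose that $f_n$ is bounded in $L^2(c)$, that $\|f_n\|_\infty=o(\sqrt n)$ and that $\int f_nc\to0$. For large $n$, the function $c[f_n]=c\,\{1+(f_n-\int f_nc)/\sqrt n\}$ is a density. Let $\Lambda[f_n]$ be its likelihood ratio for the whole sample. Taylor expansions give
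$$
\begin{gathered}
\|r(c[f_n])-f_n\sqrt c\|_2\to0,\qquad
\log\Lambda[f_n]=\mathbb G_nf_n-\tfrac12\|f_n\|_c^2+o_P(1),\\
\mathrm E\,\Lambda[f_n]\Lambda[f_n']=\exp\langle f_n,f_n'\rangle+o(1).
\end{gathered} \tag{7}
$$

Since $c_n$ and $c$ have the same margins, every bounded $\varphi$ satisfies
$$
\big(r_n,\varphi(u_j)\sqrt c\big)=-\frac1{4\sqrt n}\int\varphi(u_j)\,r_n^2. \tag{8}
$$
Hence $g$, and the score of any regular sequence, is orthogonal to all functions of a single coordinate.

For $a\in\mathcal B_0$, let $S_a$ be the unitary operator on $L^2$ defined by $(S_a\varphi)\circ T_a\cdot(\det T_a')^{1/2}=\varphi$. If $U$ has density $p$, then $T_aU$ has density $(S_a\sqrt p)^2$. The operator $S_a$ is a product of $d$ operators, each of which acts on one coordinate and tends strongly to the identity. By (B), $u_j\mapsto\sqrt c$ is locally an $H^1$ function with values in $L^2(du_{-j})$. Differentiating one factor at a time therefore gives
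$$
2\sqrt n(S_a\sqrt c-\sqrt c)\to s_a\sqrt c\ \text{ in }L^2,\qquad\langle s_a,\iota_{j,x}\rangle=-a_j(x). \tag{9}
$$
The second identity follows from the first by differentiating the $j$th marginal distribution function of $T_aU$.

For $f\in C_c^\infty((0,1)^d)$, put
$$
f^*=f-\int fc+\sum_j\int\partial_jf(u)\,\iota_{j,u_j}\,c(u)\,du,
$$
so that $\mathbb W(f^*)=\mathbb W(f)+\int\nabla f^\top\mathbb F\,c$.

**Lemma 1.** *The functions $f^*$ form a dense subspace of $\mathcal T^\perp$, the orthogonal complement of $\mathcal T$ in $\mathcal H$. An element of $\mathcal T$ that is orthogonal to every $\iota_{j,x}$ is zero.*

*Proof.* Integration by parts gives $\langle f,s_a\rangle=\int\nabla f^\top a\,c$. Thus $f^*\perp s_a$ by (9).

By (B) and Hardy's inequality, $\|s_a\|_c\le K\sum_j\|a_j'\|_2$. The map $a\mapsto s_a\in\mathcal T$ therefore extends continuously to maps $a$ with components in $H_0^1(0,1)$.

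Suppose that $s\in\mathcal H$ is orthogonal to every $f^*$, and set $a_j(x)=-\langle s,\iota_{j,x}\rangle$. Then $a_j\in H_0^1(0,1)$, because $-a_j'$ is the conditional expectation of $s$ given the $j$th coordinate. Orthogonality says that $\langle s,f\rangle=\int\nabla f^\top a\,c=\langle s_a,f\rangle$ for every $f$. Hence $s=s_a$, which proves both assertions. ∎

Consider now $q$ regular sequences with scores $w_1,\dots,w_q$ and rank likelihood ratios $L_n^1,\dots,L_n^q$. Put $L_n^0=L_n$. For real $\lambda,\lambda_0,\dots,\lambda_q$, let
$$
D_n=\mathrm E\Big(\lambda+\sum_i\lambda_iL_n^i\Big)^+=\max_\phi\Big(\lambda\,\mathrm E\phi+\sum_i\lambda_i\mathrm E^i\phi\Big).
$$
The maximum is over rank tests, and $\mathrm E^i$ is expectation under the $i$th sequence. Let $D$ be the first expression with the asserted limits in place of the $L_n^i$.

It suffices to prove that $D_n\to D$. Indeed, these are convex functions of $\lambda$, so their derivatives then converge at continuity points. This gives the convergence in law of $\sum_i\lambda_iL_n^i$, and the Cramér–Wold device applies.

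### A.2. Removal of the fast oscillations

Fix $\epsilon\in(0,1)$. From now on, $K$ denotes constants that depend on neither $n$ nor $\epsilon$. Constants implicit in $O(\cdot)$ may depend on $\epsilon$.

By (C), truncation yields functions $\rho_n$ on the cube with $\|\rho_n\|_\infty=o(\sqrt n)$ and $\|r_n-g\sqrt c-\rho_n\|_2\to0$. Because $|k_n*\rho_n|^2\le\|k\|_1\,|k_n|*\rho_n^2$, the sequence $k_n*\rho_n$ inherits property (D). In particular, $\mu$ gives no mass to points $u$ on the boundary of the cube.

One can thus choose $\chi\in C_c^\infty((0,1)^d)$ and an even $\hat k\in C_c^\infty(\mathbb R^d)$, both with values in $[0,1]$, such that
$$
\int\big[\{1-\chi(u)\}^2+\{1-\hat k(\omega)\}^2\big]\,d\mu\le\epsilon^2.
$$
Choose also centered $g_0,\dots,g_q\in C_c^\infty((0,1)^d)$ within $\epsilon$ of $g,w_1,\dots,w_q$ in $L^2(c)$. Define
$$
h_n=\chi\,c^{-1/2}(k_n*\rho_n),\qquad e_n=\rho_n-h_n\sqrt c,\qquad f_n^0=g_0+h_n,\qquad f_n^i=g_i\quad(i\ge1).
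$$
Both $h_n\sqrt c$ and $e_n$ have $L^2$ norm at most $K$ and supremum norm $o(\sqrt n)$. Both converge weakly to zero and satisfy (D).

The function $x\mapsto\sup_{|y|\le R}(|k|+|\nabla k|)(x+y)$ is integrable for every $R$. Young's inequality therefore gives
$$
\Big\|\sup_{|y|\le R/\sqrt n}\big(|h_n|+n^{-1/2}|\nabla h_n|\big)(\cdot+y)\Big\|_2=O(1). \tag{10}
$$

The remainder $e_n$ is almost orthogonal to functions of moderate frequency. More precisely,
$$
|(e_n,\varphi_n)|\le2\epsilon\|\varphi_n\|_2+o(1)\quad\text{if }\|\varphi_n\|_2+n^{-1/2}\|\nabla\varphi_n\|_2=O(1). \tag{11}
$$
To see this, write $e_n=(1-\chi)(k_n*\rho_n)+(\rho_n-k_n*\rho_n)$. By (2), the first term has norm at most $\epsilon+o(1)$. So does the part of the second term with frequencies below $M\sqrt n$, for any fixed $M$. The part of $\varphi_n$ with higher frequencies has norm $O(1/M)$, and (11) follows.

**Lemma 2.** *The distributions of the ranks under $c_n$ and under $c[f_n^0]$ are at total variation distance at most $K\sqrt\epsilon+o(1)$.*

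*Proof.* By (D), there are finitely many disjoint compact intervals $I_l\subset(0,1)$ and a smooth function $\zeta$ with the following properties. The function $\zeta$ takes values in $[0,1]$ and is supported in the union of the boxes $I_{l_1}\times\dots\times I_{l_d}$. Moreover, for large $n$,
$$
\|(1-\zeta)e_n\|_2\le\epsilon,\qquad\max_{j,l}\int_{u_j\in I_l}e_n^2\le\epsilon^2.
$$
To obtain them, take a fine partition of $(0,1)$ and then remove sufficiently narrow neighborhoods of its endpoints.

Let $a^l\in C_c^\infty(0,1)$ equal one on $I_l$ and zero on the other intervals. Put $a_j=\eta\sum_l\xi_{jl}a^l$, where the $\xi_{jl}$ are independent with a common smooth even density supported in $[-1,1]$. Let $e_{n,a}=S_a(\zeta e_n)$. This function is obtained by translating the piece of $\zeta e_n$ in each box by $\eta(\xi_{1l_1},\dots,\xi_{dl_d})/\sqrt n$.

The gradient of $f_n^0\sqrt c$ has $L^2$ norm $O(\sqrt n)$. Hence $\eta>0$ can be fixed so small that, uniformly in $a$,
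$$
\|s_a\|_c\le\epsilon,\qquad\|S_a(f_n^0\sqrt c)-f_n^0\sqrt c\|_2\le\epsilon+o(1). \tag{12}
$$
Put $f_{n,a}=f_n^0+e_{n,a}/\sqrt c$. By (6), (7), (9) and (12), a sample from $c_n$ transformed by $T_a$ is within $K\epsilon+o(1)$ in total variation of a sample from $c[f_{n,a}]$. The transformation does not change the ranks. It is therefore enough to prove that
$$
\mathrm E\big(\mathrm E_a\Lambda[f_{n,a}]-\Lambda[f_n^0]\big)^2\le K\epsilon+o(1), \tag{13}
$$
where $\mathrm E_a$ averages over $a$.

By (11) and (12), $|(e_{n,a},f_n^0\sqrt c)|\le K\epsilon+o(1)$. Next, let $a'$ be an independent copy of $a$, and consider the overlap $(e_{n,a},e_{n,a'})$. If $\psi_n$ is the density of one translation vector, the mean of the overlap is
$$
\big(e_n,\ \zeta\,\{\psi_n*\psi_n*(\zeta e_n)\}\big).
$$
This is at most $K\epsilon+o(1)$ by (11).

For large $n$, the overlap is a sum of one term per box. Each term is bounded by the integral of $e_n^2$ over its box. Two terms are independent when their boxes differ in every coordinate. The variance is therefore at most
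$$
\sum_{j,l}\Big(\int_{u_j\in I_l}e_n^2\Big)^2\le K\epsilon^2.
$$
Thus $\langle f_{n,a},f_{n,a'}\rangle$ and $\langle f_{n,a},f_n^0\rangle$ differ from $\|f_n^0\|_c^2$ by at most $K\epsilon+o(1)$ in mean absolute value. All three quantities are bounded by $K$. Expanding the square and using (7) proves (13). ∎

Define $D_n'$ as $D_n$, but for the densities $c[f_n^i]$. Lemma 2 and (6) give
$$
|D_n-D_n'|\le K\sqrt\epsilon+o(1). \tag{14}
$$

The new densities have nearly uniform margins. Writing $\bar f^i_{n,j}=\int f_n^ic\,du_{-j}$, one has
$$
\|\bar f^i_{n,j}\|_2\le K\epsilon+o(1). \tag{15}
$$
For $i\ge1$, this follows from (8). For $i=0$, let $\varphi_n=\bar f^0_{n,j}(u_j)\sqrt c$, so that $\|\varphi_n\|_2^2=(f_n^0\sqrt c,\varphi_n)$. The function $f_n^0\sqrt c$ is within $\epsilon+o(1)$ of $r_n-e_n$, and $(r_n,\varphi_n)\to0$ by (8). Choose a smooth cutoff $\chi'$ with compact support in the open cube and $\|(1-\chi')e_n\|_2\le\epsilon$ for large $n$. Applying (11) to $\chi'\varphi_n$ then gives $\|\varphi_n\|_2^2\le4\epsilon\|\varphi_n\|_2+o(1)$, which is (15).

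### A.3. The Gaussian limit of the full sample

Let $\mu_\epsilon=\chi^2\hat k^2\mu$. In Sections A.3–A.5, $\Gamma$ and $\mathbb V$ refer to $\mu_\epsilon$.

For Lipschitz $b\in\mathcal B$, put $h_n^b=h_n\circ T_b$. A change of variables shows that $h_n^b\to0$ weakly. Moreover,
$$
\langle h_n^b,h_n^{b'}\rangle\to\Gamma(b-b').
$$
Indeed, for constant vectors $b,b'$ and with a continuous weight in the integral, this is the polarized form of (2), because translation multiplies $\hat k$ by $e^{\mathrm i\omega^\top b}$. For general $b,b'$, take a fine partition of unity and replace $b,b'$ by constants on each piece. By (10), the error is bounded by a constant times their oscillation on a piece.

The Lindeberg theorem now shows that $(\mathbb G_nf,\mathbb G_nh_n^b)$ converges to $(\mathbb W(f),\mathbb V(b))$ in finite-dimensional distributions, with $\mathbb W$ and $\mathbb V$ independent. By (7), the $\Lambda[f_n^i]$ are bounded in $L^2$ and converge jointly to
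$$
\Lambda^0=\mathcal E(g_0)\,e^{\mathbb V(0)-|\mu_\epsilon|/2},\qquad\Lambda^i=\mathcal E(g_i)\quad(i\ge1).
$$

Write $\mathbb G_n(f;T)=n^{-1/2}\sum_i\{f(TU_i)-\int fc\}$. Let $\mathcal B_J$ be the space of elements of $\mathcal B$ that are piecewise linear with knots at the points $l/J$.

**Lemma 3.** *Let $f\in C_c^\infty((0,1)^d)$ and $b\in\mathcal B_0$. Then*
$$
\mathbb G_n(f;T_a^{\pm1})=\mathbb G_nf\pm\int\nabla f^\top a\,c+o_P(1),\qquad
\mathbb G_n(h_n^b;T_a^{\pm1})=\mathbb G_nh_n^{b\pm a}+o_P(1).
$$
*With the upper sign, this holds for each $a\in\mathcal B_0$. With the lower sign, it holds uniformly on bounded subsets of $\mathcal B_J$, on which $a\mapsto\mathbb G_nh_n^{b-a}$ is asymptotically equicontinuous.*

*Proof.* The first expansion follows from Taylor's formula and the law of large numbers.

For the second, let $c_a$ be the density of $T_a^{\pm1}U_1$. On compact sets, $\sqrt n(c_a-c)$ converges to $\mp\operatorname{div}(ac)$ in $L^\infty$, with the stated uniformity in $a$. Since $h_n^b\to0$ weakly, the mean of $\mathbb G_n(h_n^b;T_a^{\pm1})$ tends to zero with the same uniformity.

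The centered part is $\mathbb G_n(h_n^b\circ T_a^{\pm1})$. Since $T_bT_a^{\pm1}=T_{b\pm a}+O(1/n)$, (10) gives $\|h_n^b\circ T_a^{\pm1}-h_n^{b\pm a}\|_c\to0$. This proves the expansion for each $a$.

Again by (10), both $h_n^b\circ T_a^{-1}$ and $h_n^{b-a}$ are pointwise Lipschitz in the finite-dimensional parameter $a$, with Lipschitz constants bounded in $L^2(c)$. The maximal inequality for such classes ([21], Example 19.7 and Corollary 19.35) gives equicontinuity, and hence uniformity. ∎

Put $\tilde{\mathbb V}(b)=\mathbb V(\mathbb F+b)$. By stationarity, $\tilde{\mathbb V}$ is independent of $\mathbb W$ and has the same law as $\mathbb V$. Let $\mathcal G$ be the completed $\sigma$-field generated by $\tilde{\mathbb V}$ and $\mathbb W|_{\mathcal T^\perp}$.

Both fields are continuous in mean square. Their values at independent random arguments are thus limits in probability of their values at countably valued approximations. It follows that any countable dense set of arguments generates the same $\sigma$-fields.

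The $\sigma$-field $\mathcal G$ is independent of $\mathbb W|_{\mathcal T}$. Together they determine $(\mathbb W,\mathbb V)$, because $\mathbb V(b)=\tilde{\mathbb V}(b-\mathbb F)$.

Write $\mathbb F=\mathbb B+\mathbb B^\perp$, where $\mathbb B^\perp$ is a function of $\mathbb W|_{\mathcal T^\perp}$. Weighting by $\mathcal E(\Pi g_0)$ shifts $\mathbb B$ by the deterministic element $b_0\in\mathcal B$ with components $\langle\Pi g_0,\iota_{j,x}\rangle$. Integrating out $\mathbb W|_{\mathcal T}$ therefore gives
$$
\mathrm E(\Lambda^0\mid\mathcal G)=\mathcal E(g_0^\perp)\int\exp\{\tilde{\mathbb V}(-\mathbb B^\perp-b_0-b)-|\mu_\epsilon|/2\}\Pr(\mathbb B\in db).
$$
Conditionally on $\mathbb W$, the field in the exponent has the law of $\mathbb V$. The integral is thus independent of $\mathbb W$ and distributed as $Z_{\mu_\epsilon}$. Similarly, $\mathrm E(\Lambda^i\mid\mathcal G)=\mathcal E(g_i^\perp)$ for $i\ge1$.

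Let $X=\lambda+\sum_i\lambda_i\Lambda^i$ and $D_\epsilon=\mathrm E\{\mathrm E(X\mid\mathcal G)^+\}$. The next two sections show that
$$
D_\epsilon-K\epsilon\le\liminf D_n'\le\limsup D_n'\le D_\epsilon. \tag{16}
$$

### A.4. The upper bound

The argument is an asymptotic form of the one behind Basu's theorem. Choose a countable set $\mathcal F\subset C_c^\infty((0,1)^d)$ that is dense in $L^2(c)$. Choose a countable additive subgroup $\mathcal D\subset\mathcal B_0$ that is dense for the $H_0^1$ norm. Put
$$
Y_n=(\mathbb G_nf,\mathbb G_nh_n^b)_{f\in\mathcal F,\,b\in\mathcal D}.
$$
Let $\phi_n$ be rank tests, and pass to a subsequence along which $(\phi_n,Y_n)\rightsquigarrow(\phi,Y)$, where $Y=(\mathbb W,\mathbb V)$.

Apply $T_a$ to the sample, for some $a\in\mathcal D$. This leaves $\phi_n$ unchanged. By Lemma 3, it replaces $Y$ in the limit by
$$
\tau_aY=\big(\mathbb W+\langle s_a,\cdot\rangle,\ \mathbb V(\cdot+a)\big).
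$$
By (9), the likelihood ratio of the transformed law tends to $\mathcal E(s_a)$. Le Cam's third lemma gives
$$
\mathrm E\{\phi\,H(\tau_aY)\}=\mathrm E\{\phi\,H(Y)\,\mathcal E(s_a)\}
$$
for bounded continuous $H$, and hence for bounded measurable $H$.

By (9), $\tau_a$ replaces $\mathbb F$ by $\mathbb F-a$. It therefore fixes $\tilde{\mathbb V}$ as well as $\mathbb W|_{\mathcal T^\perp}$. Thus $\mathrm E(\phi H)=\mathrm E\{\phi H\mathcal E(s_a)\}$ for every bounded $\mathcal G$-measurable $H$.

The variables $\mathcal E(s_a)$, $a\in\mathcal D$, span a dense subspace of the square-integrable functions of $\mathbb W|_{\mathcal T}$. Hence $\mathrm E(\phi HH')=\mathrm E(\phi H)\,\mathrm EH'$ for every such function $H'$. The products $HH'$ in turn span a dense subspace of the square-integrable functions of $Y$. Consequently,
$$
\mathrm E(\phi X)=\mathrm E\{\phi\,\mathrm E(X\mid\mathcal G)\}\le D_\epsilon .
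$$
Taking $\phi_n$ to attain the maximum in $D_n'$ gives the upper bound in (16).

### A.5. The lower bound

Fix a rational $\delta\in(0,1/2)$ and an integer $J$ such that $\delta J$ is an integer. In each coordinate, call the order statistic of rank $\lceil nl/J\rceil$ the $l$th *anchor*, for $1\le l<J$.

Define a Markov kernel $\mathsf K_j$ on samples as follows. Consider any two consecutive anchors of coordinate $j$ whose indices lie in $[\delta J,(1-\delta)J]$. Replace the values strictly between them by fresh uniform order statistics on the same interval, assigned in the same order. This operation preserves all ranks and anchors.

**Lemma 4.** *Let $p_n$ be positive $C^1$ densities with uniform $j$th margin. Suppose that the integral of $(\partial_j\sqrt{p_n})^2$ over $\{\delta/2\le u_j\le1-\delta/2\}$ is at most $R$. Then*
$$
\limsup_{n\to\infty}\mathrm{TV}(\mathsf K_jp_n^{\otimes n},p_n^{\otimes n})\le(8R/J)^{1/2}.
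$$

*Proof.* First let $(x_i)$ and $(x_i')$ be two independent sets of $s$ uniform order statistics on $[0,1]$. For every $y\in(0,1)$,
$$
\mathrm E\sum_i|x_i-x_i'|\,\mathbf 1(y\text{ lies between }x_i\text{ and }x_i')\le8. \tag{17}
$$
Indeed, let $M$ and $M'$ count the points of the two sets below $y$. For $i\le M$, one has $\mathrm E(y-x_i\mid M)=y(M+1-i)/(M+1)$. Therefore
$$
\mathrm E\sum_i(y-x_i)\,\mathbf 1(x_i\le y<x_i')\le y\,\mathrm E\frac{(M-M')^2}{M+1}=y\,\mathrm E\frac{(M-sy)^2+sy(1-y)}{M+1}\le2.
$$
The last step uses the bound $\mathrm E(M+1)^{-1}\le\{(s+1)y\}^{-1}$ and the identity
$$
\mathrm E\frac{(M-sy)^2}{M+1}=(sy+1)\big\{(sy+1)\,\mathrm E(M+1)^{-1}-1\big\}.
$$
Reflecting the interval and exchanging the two sets gives three similar bounds. The four add up to (17).

Now let $x_i$ and $x_i'$ be the $j$th coordinates, in increasing order, before and after applying $\mathsf K_j$. The two vectors have the same law. Given both, the remaining coordinates have density $\prod_ip_n(x_i,\cdot)$. If this density were $\prod_ip_n(x_i',\cdot)$, the output would have law $p_n^{\otimes n}$.

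The squared total variation distance between these two products is at most
$$
\sum_i\big\|\sqrt{p_n(x_i,\cdot)}-\sqrt{p_n(x_i',\cdot)}\big\|_2^2\le\sum_i|x_i-x_i'|\,\Big|\int_{x_i}^{x_i'}\!\!\int(\partial_j\sqrt{p_n})^2\,du_{-j}\,du_j\Big|.
$$
Condition on the anchors and apply (17) in each resampled interval. If these intervals lie in $[\delta/2,1-\delta/2]$, the conditional mean of the right side is at most $8R$ times their greatest length. The anchors converge in probability to the points $l/J$, and the result follows. ∎

Let $\mathsf K=\mathsf K_d\cdots\mathsf K_1$. Lemma 4 applies to $c$. By (B) and (10), it also applies to $c[f_n^i-\bar f^i_{n,j}]$, with a constant $R$ that does not depend on $J$. For any law $Q$, one has $\mathrm{TV}(\mathsf KQ,Q)\le\sum_j\mathrm{TV}(\mathsf K_jQ,Q)$. In view of (6), (7) and (15),
$$
\limsup_{J\to\infty}\limsup_{n\to\infty}\mathrm{TV}(\mathsf KQ_n,Q_n)\le K\epsilon \tag{18}
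$$
whenever $Q_n$ is $c^{\otimes n}$ or one of the $c[f_n^i]^{\otimes n}$.

Take finitely many $f_l\in C_c^\infty((0,1)^d)$ and $b^l\in\mathcal B_0$, and a continuous function $H$ with values in $[0,1]$. Choose $\delta$ so that $\chi$ and the $f_l$ are supported in $(\delta,1-\delta)^d$. Let $a_n$ be the random element of $\mathcal B_J$ for which $T_{a_n}$ sends each knot to the corresponding anchor. Define the test
$$
\phi_n=H\big[\{\mathbb G_n(f_l;T_{a_n}^{-1}),\ \mathbb G_n(h_n^{b^l};T_{a_n}^{-1})\}_l\big].
$$

When computed from the output of $\mathsf K$, this is a randomized rank test. Indeed, $T_{a_n}^{-1}$ sends the anchors to the knots. It sends the resampled values to fresh uniform order statistics between the knots. An observation with a coordinate outside the resampled range contributes zero to the sums for large $n$, and the ranks determine which observations these are.

By the Bahadur representation of sample quantiles, $a_n\rightsquigarrow-\mathbb F^J$ jointly with the other statistics, where $\mathbb F^J\in\mathcal B_J$ interpolates $\mathbb F$. By Lemma 3, the arguments of $H$, computed from the original sample, converge in law to
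$$
\mathbb W(f_l)+\int\nabla f_l^\top\mathbb F^Jc,\qquad\mathbb V(\mathbb F^J+b^l).
$$
As $J\to\infty$, these converge in probability to $\mathbb W(f_l^*)$ and $\tilde{\mathbb V}(b^l)$. Together with (18), this gives
$$
\liminf D_n'\ge\mathrm E\Big(X\,H\big[\{\mathbb W(f_l^*),\tilde{\mathbb V}(b^l)\}_l\big]\Big)-K\epsilon .
$$
By Lemma 1, the variables $\mathbb W(f^*)$ and $\tilde{\mathbb V}(b)$ generate $\mathcal G$. The factor $H[\cdots]$ can therefore approximate $\mathbf 1\{\mathrm E(X\mid\mathcal G)>0\}$ in $L^2$. This completes the proof of (16).

### A.6. End of the proof

One has $\mu_\epsilon\le\mu$ and $|\mu|-|\mu_\epsilon|\le K\epsilon$. Realize the field associated with $\mu$ as the sum of independent fields associated with $\mu_\epsilon$ and $\mu-\mu_\epsilon$. Then $Z_{\mu_\epsilon}$ is a conditional expectation of $Z_\mu$, and
$$
\mathrm E(Z_\mu-Z_{\mu_\epsilon})^2=\mathrm EZ_\mu^2-\mathrm EZ_{\mu_\epsilon}^2\le e^{|\mu|}(|\mu|-|\mu_\epsilon|).
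$$
Hence $D_\epsilon\to D$ as $\epsilon\to0$. By (14) and (16), $D_n\to D$. ∎

## Appendix B: Proofs of Propositions 1 and 2

Let $\mathbb B^1,\mathbb B^2,\dots$ be independent copies of $\mathbb B$. Every ball around zero in $\mathcal B$ has positive probability under this centered Gaussian law.

By (9), the covariance of $\omega^\top\mathbb B(u)$ and $\mathbb W(s_a)$ is $-\omega^\top a(u)$. Thus $\omega^\top\mathbb B(u)$ has positive variance for interior $u$ and $\omega\ne0$. Since
$$
\mathrm E\,\Gamma(\mathbb B^1-\mathbb B^2)=\int\exp[-\operatorname{var}\{\omega^\top\mathbb B(u)\}]\,d\mu,
$$
it follows that
$$
\Gamma(\mathbb B^1-\mathbb B^2)=|\mu|\ \text{ a.s.}\iff\mu\{\omega\ne0\}=0. \tag{19}
$$

*Proposition 1(a).* If $\mu\{\omega\ne0\}=0$, then $\mathbb V(b)$ does not depend on $b$, and the claim is immediate. Conversely, for integers $s\ge2$,
$$
\mathrm EL^s=e^{s(s-1)\sigma^2/2}\ \mathrm E\exp\sum_{i<j\le s}\Gamma(\mathbb B^i-\mathbb B^j).
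$$
Restricting all the $\mathbb B^i$ to a small ball shows that $2\log(\mathrm EL^s)/\{s(s-1)\}\to\sigma^2+|\mu|$ as $s\to\infty$. For a log-normal variable with mean one, this ratio does not depend on $s$. Taking $s=2$ and using (19) proves the claim.

*Proposition 1(b).* By (8) and Lemma 1, $g^\perp=0$ only if $g=0$. So $\mathcal E(g^\perp)$ has no atoms when $g\ne0$.

If $\mu\ne0$, write $\mathbb V(b)=\mathbb V(0)\Gamma(b)/|\mu|+\mathbb V'(b)$, with $\mathbb V'$ independent of $\mathbb V(0)$. Since $\Gamma(\mathbb B)\ne0$ with positive probability, $Z_\mu$ is a strictly convex function of $\mathbb V(0)$ given $\mathbb V'$. It therefore has no atoms.

The two factors of $L$ are independent and positive, which proves the dichotomy. The equivalence with (4) follows from
$$
\|k_n*r_n\|_2^2\to|\hat k(0)|^2\|g\|_c^2+\int|\hat k|^2\,d\mu. \tag{20}
$$

*Proposition 2(a).* Let $w_t=t^\top\dot l$, and let $L_n^t$ be the rank likelihood ratio for $\theta_0+t/\sqrt n$. Choose $t_*$ such that $g_*=g^\perp-w_{t_*}^\perp$ is orthogonal to every $w_t^\perp$. Then $\|g_*\|_c=\sigma_*$. By Theorem 1,
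$$
(L_n/L_n^{t_*},\ L_n^t)\rightsquigarrow\big(\mathcal E(g_*)Z_\mu,\ \mathcal E(w_t^\perp)\big),
$$
and the two limits are independent. By Le Cam's third lemma, $L_n/L_n^{t_*}$ has the same limit law under every sequence $\theta_0+t/\sqrt n$.

The Neyman–Pearson lemma at $t=t_*$ gives the upper bound. If the limit law is degenerate, the constant test attains it. Otherwise the law has no atoms. The bound is then attained by rejecting when $L_n/L_n^{t_*}$ exceeds the upper $\alpha$-quantile of that law.

*Proposition 2(b).* By (C) and (D), truncation and a slowly growing cutoff give $f_n$ as in (7) with $\|r_n-f_n\sqrt c\|_2\to0$. This yields the power with known margins; see also Oosterhoff and van Zwet [17].

By (20), $\varrho^2=I-\sigma^2-|\mu|$ is at least $\|\Pi g\|_c^2$. Let $Q=\sigma N+\mathbb V(\mathbb B^1)+\varrho N'$, where $N,N'$ are standard normal and all ingredients are independent. Then $Q$ is normal with mean zero and variance $I$. Moreover, $L$ has the law of $\mathrm E(e^{Q-I/2}\mid N,\mathbb V)$.

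By uniqueness of the Neyman–Pearson test, the two powers agree if and only if $\mathbf 1(Q>z_\alpha\sqrt I)$ is a function of $(N,\mathbb V)$. This means that the indicator is unchanged when $(\mathbb B^1,N')$ is replaced by an independent copy. Given $\mathbb B^1$ and $\mathbb B^2$, the two values of $Q$ are jointly normal with correlation $\{\sigma^2+\Gamma(\mathbb B^1-\mathbb B^2)\}/I$. The indicator is unchanged exactly when this correlation is one almost surely. By (19), that is equivalent to the three stated conditions.

The last assertion follows from Proposition 1(b). ∎

## Appendix C: Proof of Proposition 3

Write $\ell=zA(t)=x\ell_1+y\ell_2$. With primes denoting derivatives in $v$, one has $\ell_1'=-tm$ and $\ell_2'=(1-t)m$. Both $\ell_1$ and $\ell_2$ take values in $[0,1]$, and $\int m\,dv\le2$. The copula density is
$$
c=e^{z-\ell}P,\qquad P=\ell_1\ell_2+m/z. \tag{21}
$$
This gives (A).

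Next, $x\partial_x\log c=x(1-\ell_1)+x\partial_xP/P$ and $|x\partial_xP|\le\{(1+z)m+|m'|\}/z$. Using $P\ge m/z$ and $|du_2|=ye^{-y}dv$, one finds
$$
\int(x\partial_x\log c)^2c\,du_2\le2x^2+4\int e^{x-\ell}\Big\{(1+z)^2m+\frac{(m')^2}m\Big\}\,dv\le K(1+x)^2.
$$
The last step uses $\ell\ge\max(x,y)$. Since $\partial_{u_1}=-u_1^{-1}\partial_x$ and $1-u_1\le2x/(1+x)$, this is (B) for $j=1$. The case $j=2$ is symmetric.

The functions $\ell_{n,j}$ associated with $A_n$ satisfy
$$
\sqrt n(\ell_{n,1}-\ell_1)=\int_v^\infty tmG_n,\qquad\sqrt n(\ell_{n,2}-\ell_2)=\int_{-\infty}^v(1-t)mG_n.
$$
Hence $\sqrt n(\ell_{n,j}/\ell_j-1)$ is uniformly bounded and converges pointwise to $\dot\ell_j/\ell_j$. By (21),
$$
|r_n|\le K(1+z+|G_n|)\,e^{Kz/\sqrt n}\sqrt c,\qquad c\,du=e^{-zA(t)}(z\ell_1\ell_2+m)\,t(1-t)\,dz\,dv.
$$
As $A\ge1/2$, the integrals of $r_n^2$ are bounded. For large $n$, they are uniformly small outside large compact subsets of the open square. On each such subset, $r_n=o(\sqrt n)$ uniformly. This proves (C).

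For $v$ in a compact interval, the set of $z$ for which $u_j$ lies in a given interval of length $\delta$ has small measure under $e^{-z/4}dz$, uniformly as $\delta\to0$. For the remaining $v$, the functions $r_n^2$ have a fixed integrable majorant for large $n$. This proves (D).

A Taylor expansion of (21) on compact sets now gives
$$
\big\|r_n-\{g+\varpi(G_n-G)\}\sqrt c\,\big\|_2\to0.
$$
In the coordinates $(z,v)$, the oscillating part is a fixed smooth function times $G_n(v)-G(v)$. Under a smooth change of variables, the frequency in a semiclassical measure transforms as a gradient ([22], Section 9.2). Thus $\mu$ is the image of
$$
\varpi^2e^{-zA(t)}(z\ell_1\ell_2+m)\,t(1-t)\,dz\,\nu(dv,d\xi)
$$
under $(z,v,\xi)\mapsto(u,\xi\nabla v(u))$. This is the stated formula for $\Gamma$. ∎

For the Gumbel–Hougaard, Galambos, Hüsler–Reiss and Student extreme-value copulas, $\ell_1(v)$ equals, respectively,
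$$
(1+e^{\theta v})^{1/\theta-1},\qquad1-(1+e^{-\theta v})^{-1-1/\theta},\qquad\Phi\Big(\theta-\frac v{2\theta}\Big),\qquad F_{s+1}\bigg\{\frac{\sqrt{s+1}\,(e^{-v/s}-\theta)}{\sqrt{1-\theta^2}}\bigg\}.
$$
Here $F_{s+1}$ is the Student distribution function with $s+1$ degrees of freedom.

In each case, $m=-\ell_1'/t$ is smooth and positive. The ratio $m'/m$ is bounded, except in the third case, where it grows linearly and $m$ has Gaussian tails. Hence $\int(m')^2/m<\infty$. The asymmetric versions used in [9] translate $\ell_1'$ and multiply it by a positive constant, which preserves these properties.

## Appendix D: Proof of Proposition 4

For $c=1$, the space $\mathcal T$ contains every $\iota_{j,x}$, so $\mathbb B_1$ is a Brownian bridge. Take finitely many distinct $\omega_l>0$ and real $\gamma_l$. Choose $\kappa_{nl}\in2\pi\mathbb N$ with $\kappa_{nl}/\sqrt n\to\omega_l$, and put
$$
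c_n(u)=1+\frac2{\sqrt n}\cos(2\pi u_2)\sum_l\gamma_l\cos(\kappa_{nl}u_1).
$$
For large $n$, these are copula densities. They satisfy (C)–(E), with $g=0$ and
$$
\Gamma(b)=\int_0^1R\{b_1(x)\}\,dx,\qquad R(y)=\sum_l\gamma_l^2\cos(\omega_ly).
$$
Write $Z(R)$ for the corresponding variable (3). By Theorem 1, $L_n\rightsquigarrow Z(R)$.

By Bochner's theorem, every real continuous positive definite function $R$ is a pointwise limit of such sums with the same value at zero. The variable $Z(R)$ is within $(e^{R(0)}/s)^{1/2}$ in $L^2$ of the average of $\exp\{\mathbb V(\mathbb B^i)-R(0)/2\}$ over $s$ independent paths. The law of this average is continuous under the approximation, and so the law of $Z(R)$ is too.

Bertini and Cancrini [3] proved that the solution of the stochastic heat equation with spatially mollified noise has a Feynman–Kac representation, and that it converges in $L^2$ to $\mathcal Z$ as the mollification is removed. If the mollified noise has spatial covariance $R_0$, their formula identifies $\sqrt{2\pi T}$ times that solution at $(T,0)$ in law with $Z(R)$, where $R(y)=TR_0(\sqrt T\,y)$.

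Thus $\sqrt{2\pi T}\,\mathcal Z(T,0)$ is a limit in law of variables $Z(R)$ for finite sums $R$. A diagonal choice of the densities $c_n$, made slowly enough that $c_n\to1$ uniformly, completes the proof. ∎

## References

[1] Amir, G., Corwin, I. and Quastel, J. (2011). Probability distribution of the free energy of the continuum directed random polymer in 1+1 dimensions. *Comm. Pure Appl. Math.* **64** 466–537.

[2] Behnen, K. and Neuhaus, G. (1975). A central limit theorem under contiguous alternatives. *Ann. Statist.* **3** 1349–1353.

[3] Bertini, L. and Cancrini, N. (1995). The stochastic heat equation: Feynman–Kac formula and intermittence. *J. Stat. Phys.* **78** 1377–1401.

[4] Bickel, P.J., Klaassen, C.A.J., Ritov, Y. and Wellner, J.A. (1993). *Efficient and Adaptive Estimation for Semiparametric Models*. Baltimore: Johns Hopkins Univ. Press.

[5] Bickel, P.J. and Ritov, Y. (1997). Local asymptotic normality of ranks and covariates in transformation models. In *Festschrift for Lucien Le Cam* 43–54. New York: Springer.

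[6] Can, S.U., Einmahl, J.H.J. and Laeven, R.J.A. (2017). Goodness-of-fit testing for copulas: A distribution-free approach. arXiv:1710.11504.

[7] Diakonikolas, I., Kane, D.M. and Nikishkin, V. (2015). Optimal algorithms and lower bounds for testing closeness of structured distributions. arXiv:1508.05538.

[8] Gayraud, G. and Tribouley, K. (2009). A test of goodness-of-fit for the copula densities. arXiv:0902.4842.

[9] Genest, C., Kojadinovic, I., Nešlehová, J. and Yan, J. (2011). A goodness-of-fit test for bivariate extreme-value copulas. *Bernoulli* **17** 253–275.

[10] Genest, C. and Segers, J. (2009). Rank-based inference for bivariate extreme-value copulas. *Ann. Statist.* **37** 2990–3022.

[11] Gérard, P. (1991). Mesures semi-classiques et ondes de Bloch. *Séminaire Équations aux Dérivées Partielles* 1990–1991, Exposé XVI. École Polytechnique.

[12] Hájek, J. and Šidák, Z. (1967). *Theory of Rank Tests*. New York: Academic Press.

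[13] Hallin, M. and Werker, B.J.M. (2003). Semi-parametric efficiency, distribution-freeness and invariance. *Bernoulli* **9** 137–165.

[14] Hoff, P.D., Niu, X. and Wellner, J.A. (2014). Information bounds for Gaussian copulas. *Bernoulli* **20** 604–622.

[15] Le Cam, L. and Yang, G.L. (1988). On the preservation of local asymptotic normality under information loss. *Ann. Statist.* **16** 483–520.

[16] Lions, P.-L. and Paul, T. (1993). Sur les mesures de Wigner. *Rev. Mat. Iberoamericana* **9** 553–618.

[17] Oosterhoff, J. and van Zwet, W.R. (1979). A note on contiguity and Hellinger distance. In *Contributions to Statistics* 157–166. Dordrecht: Reidel.

[18] Pickands, J. (1981). Multivariate extreme value distributions. *Bull. Inst. Internat. Statist.* **49** 859–878.

[19] Segers, J., van den Akker, R. and Werker, B.J.M. (2014). Semiparametric Gaussian copula models: Geometry and efficient rank-based estimation. *Ann. Statist.* **42** 1911–1940.

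[20] Sklar, A. (1959). Fonctions de répartition à $n$ dimensions et leurs marges. *Publ. Inst. Statist. Univ. Paris* **8** 229–231.

[21] van der Vaart, A.W. (1998). *Asymptotic Statistics*. Cambridge: Cambridge Univ. Press.

[22] Zworski, M. (2012). *Semiclassical Analysis*. Providence, RI: Amer. Math. Soc.
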